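\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ve{\varepsilon}
\def\cN{\mathcal N}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}

\title{Row-by-row solution of linear equations with unbounded operators:
a sharp convergence criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{Math subject classification: 65J10 \quad 65J20 \quad 47A52}
\footnote{Key words: Kaczmarz method, unbounded operators, products of
projections.}
A linear equation with a closed, densely defined operator in a separable
Hilbert space is solved by Kaczmarz sweeps, the $m$-th sweep running through
the first $N_m$ rows. Assume that $N_m$ is nondecreasing and that at least one
row is added whenever $m$ grows by a fixed factor. It is proved that the
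process converges in norm for every solvable equation if and only if
$\sum 1/(mN_m)=\infty$. For bounded operators with rows of norm one the
criterion is $\sum 1/(m\log(eN_m))=\infty$. The criterion is also found for
intermediate degrees of unboundedness.
\end{abstract}

\section{Introduction}

Consider a solvable equation
\be\label{e1} Au=f, \ee
where $A$ is a closed, densely defined linear operator in a separable,
infinite-dimensional Hilbert space $H$. Let $\cN$ be the null space of $A$, and
let $y\perp\cN$ be the solution of minimal norm. Ramm \cite{R} proved the
following result.

\setcounter{theorem}{-1}
\begin{theorem}\label{T0}
Let $a>0$, $u_1\perp\cN$, and let $u_{n+1}$ be the minimizer of
$\|Au-f\|^2+a\|u-u_n\|^2$. Then $\|u_n-y\|\to0$.
\end{theorem}

This process is implicit. At each step one has to invert $A^*A+aI$, that is,
to solve another infinite system with an unbounded operator. Explicit Krylov
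methods avoid the inversion, but they need data in the domains of all powers
of the operator (see \cite{CM}). A natural explicit process which needs no
smoothness is obtained by applying the step of Theorem~\ref{T0} to one row of
\eqref{e1} at a time. Our purpose is to find out when this process converges.
In contrast with Theorem~\ref{T0}, the answer depends strongly on whether $A$
is bounded.

Choose an orthonormal basis $h_1,h_2,\dots$ whose linear span is a core for
$A^*$. One gets such a basis by orthonormalizing a sequence dense in $D(A^*)$
in the graph norm. Since $A^{**}=A$, equation \eqref{e1} is equivalent to the
system
\be\label{e2}
 (u,g_i)=f_i,\quad i=1,2,\dots,\qquad g_i:=A^*h_i,\quad f_i:=(f,h_i).
\ee
We call the vectors $g_i$ the rows. Fix $a\ge0$. The step with number $i$ is
\be\label{e3}
 u\ \longmapsto\ u+\frac{f_i-(u,g_i)}{a+\|g_i\|^2}\,g_i ,
\ee
and it is omitted if $g_i=0$. For $a>0$ this is the step of Theorem~\ref{T0}
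for the $i$-th equation. For $a=0$ it is the projection of Kaczmarz \cite{K}.

A \emph{schedule} is a nondecreasing sequence of positive integers
$N_m\to\infty$. Take $u_1\perp\cN$, and obtain $u_{m+1}$ from $u_m$ by the
steps $i=1,2,\dots,N_m$, in this order. This is the $m$-th \emph{sweep}. We say
that the process \emph{converges} if $\|u_m-y\|\to0$ for every $u_1\perp\cN$.
A schedule is \emph{regular} if there is an integer $\lambda\ge2$ such that
\be\label{e4} N_{\lambda m}>N_m\quad\text{for all large } m. \ee

Step \eqref{e3} multiplies the error $u-y$ by $I-D_i$, where
\[
 D_ix:=\frac{(x,g_i)\,g_i}{a+\|g_i\|^2},\qquad 0\le D_i\le I,
\]
and $D_i:=0$ if $g_i=0$. Throughout, $\beta(N)$ is a nondecreasing sequence
such that $\beta(1)=1$ and $\beta(N)/N$ is nonincreasing. System \eqref{e2} is
\emph{of type $\beta$} if
\[ \|D_1+\dots+D_N\|=O(\beta(N)). \]
Every system is of type $\beta(N)=N$. If $A$ is bounded, and either $a>0$ or
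$\inf\|g_i\|>0$, then the system is of type $\beta(N)=1$. Put
\[ \Phi(N):=\beta(N)\log\frac{eN}{\beta(N)} . \]

\begin{theorem}\label{T1}
If a schedule satisfies
\be\label{e5} \sum_{m=1}^\infty\frac1{m\,\Phi(N_m)}=\infty, \ee
then the process converges for every solvable system of type $\beta$.
\end{theorem}

The main result is the converse.

\begin{theorem}\label{T2}
Let $a\ge0$, $0<\ve<1$, and let $N_m$ be a regular schedule for which the
series in \eqref{e5} converges. Then there are an injective, closed, densely
defined operator $A$, a basis $(h_i)$ as above, and a unit vector $y\in D(A)$
such that $\|g_i\|=1$ for all $i$, the system is of type $\beta$, and the
process with $f=Ay$, $u_1=0$ satisfies
\[ \|u_m-y\|\ge1-\ve\quad\text{for all } m. \]
If $\beta\equiv1$, then $A$ is bounded.
\end{theorem}

\begin{theorem}\label{T3}
a) A regular schedule gives convergence for all solvable systems of type
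$\beta$ if and only if \eqref{e5} holds.

b) Let $N_m$ be any schedule. All schedules $N'_m\le N_m$ give convergence for
all solvable systems of type $\beta$ if and only if \eqref{e5} holds.
\end{theorem}

Here are three special cases, in which $\gamma>1$ is arbitrary.

1) For general closed operators $\Phi(N)=N$. Thus every solvable equation
\eqref{e1} is solved by the explicit process with $N_m=\lceil\log(em)\rceil$.
This is false for $N_m=\lceil\log^\gamma(em)\rceil$.

2) For bounded operators and $a>0$ one has $\Phi(N)=\log(eN)$. Every schedule
of polynomial growth gives convergence, and
$N_m=\lceil\exp(\log^\gamma m)\rceil$ does not.

3) The order $1;\ 1,2;\ 1,2,3;\dots$ gives convergence whenever
$\|D_1+\dots+D_N\|=O(\log\log N)$. It fails for a system in which this norm is
$O((\log\log N)^\gamma)$. So a very mild unboundedness can destroy
convergence.

Let us compare these results with earlier work. For finitely many projections,
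norm convergence holds in cyclic order \cite{H} and in quasi-periodic order
\cite{S}. It can fail for three subspaces of infinite dimension and
codimension taken in a specially built order \cite{KM,KPa}. In
Theorem~\ref{T2} the subspaces are hyperplanes and the order is prescribed.
Weak convergence for countably many projections goes back to Browder
\cite{B}. A single pass through an infinite system is studied in
\cite{KMy,HS}, and Tikhonov steps for finite systems in \cite{DBL}.

The proof of Theorem~\ref{T1} combines two known ideas. One is the argument of
Jones \cite{J} and Temlyakov \cite{T} for greedy algorithms, where a series
similar to \eqref{e5} is decisive (see also \cite{LT}). The other is the
logarithmic bound for triangular truncation \cite{KPe}. This bound and its
sharpness were used for finite systems by Oswald \cite{O}; see also \cite{OZ}.

The new part is the construction for Theorem~\ref{T2}. A group of rows is made
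to act as a slow rotation with almost no loss of norm. Single rows, added
later, slow this rotation down and turn its plane into new directions. In this
way one group carries the error through many time scales. The two effects are
relatives of the geometric phase and the Zeno effect in physics.

Theorems \ref{T1}--\ref{T3} are proved in Section 2. Section 3 deals with noisy
data, and Section 4 with symmetric sweeps. In Section 5 we show that
regularity cannot be dropped in Theorem~\ref{T2}. For an individual schedule
which is not regular we do not obtain a necessary and sufficient condition.

\section{Proofs}

The function $s\log(e/s)$ increases on $(0,1]$. Hence $\Phi$ is nondecreasing,
$\Phi(N)/N$ is nonincreasing, and
\[ \max\{\beta(N),\log(eN)\}\le\Phi(N)\le N. \]

\begin{lemma}\label{L1}
Let $V_1,\dots,V_{N'}$, $N'\le N$, be contractions from one Hilbert space into
another, with $\|\sum V_i^*V_i\|\le M\beta(N)$. Let $L$ be the strictly lower
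triangular part of the matrix $\Gamma=(V_iV_l^*)$. Then
$\|L\|\le C(1+M)\Phi(N)$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
One has $\|\Gamma\|=\|\sum V_i^*V_i\|$. Divide the indices into at most
$\lceil N/b\rceil$ consecutive groups of at most $b:=\lceil\beta(N)\rceil$
elements. The part of $L$ inside the groups has norm at most $b$. Bisect the
list of groups repeatedly. This splits the rest of $L$ into at most
$1+\log_2\lceil N/b\rceil$ matrices. Each of them is a direct sum of
submatrices of $\Gamma$, so its norm is at most $\|\Gamma\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $w_m:=u_m-y$ and $V_i:=D_i^{1/2}$. Within the $m$-th sweep let $x_0=w_m$,
$x_i=(I-D_i)x_{i-1}$, $d_i=V_ix_{i-1}$, and
$\sigma_m:=(\sum_{i\le N_m}\|d_i\|^2)^{1/2}$. Since $0\le D_i\le I$, one has
$\|x_{i-1}\|^2-\|x_i\|^2\ge\|d_i\|^2$. Thus $\|w_m\|$ decreases to a limit
$\ell$, and $\sum\sigma_m^2\le\|w_1\|^2$. Moreover,
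\be\label{e6}
 w_m-w_{m+1}=\sum_{i\le N_m}V_id_i,\qquad
 V_iw_m=d_i+\sum_{l<i}V_iV_ld_l\quad(i\le N_m).
\ee
For fixed $i$ and large $m$ this gives $\|V_iw_m\|\le\sqrt i\,\sigma_m\to0$.
The vectors $w_m$ lie in $\cN^\perp$, which is the closed span of the ranges
of the $V_i$. Therefore $w_m\to0$ weakly, whatever the schedule.

By Lemma~\ref{L1} and \eqref{e6},
$(\sum_{i\le N_m}\|V_iw_m\|^2)^{1/2}\le C\Phi(N_m)\sigma_m$. Apply the first
formula in \eqref{e6} to a sweep $l\le m$. Since $N_l\le N_m$, we get
\be\label{e7}
 |(w_l-w_{l+1},w_m)|\le C\Phi(N_m)\sigma_l\sigma_m,\qquad l\le m.
\ee
Now sum over $l<m$ and use $(w_1-w_m,w_m)\to-\ell^2$. If $\ell>0$, then for
large $m$
\[
 \frac{\ell^2}{2m\Phi(N_m)}\le C\,\sigma_m\cdot\frac1m\sum_{l\le m}\sigma_l .
\]
The right-hand side is summable by the inequalities of Cauchy and Hardy. This
contradicts \eqref{e5}. Hence $\ell=0$.
\end{proof}

This proof does not use the rank of $D_i$. It applies equally to a countable
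system $A_iu=f_i$ with closed, densely defined operators $A_i$, with
$I-D_i=a(A_i^*A_i+aI)^{-1}$, $a>0$. The case $A_i=0$, $i\ge2$, is
Theorem~\ref{T0}.

For Theorem~\ref{T2} we need three more lemmas. We work over the reals; the
complex case follows by complexification. Put $\tau:=1/(1+a)$. A row $g$ of
norm one acts on the error by the contraction $x\mapsto x-\tau(x,g)g$. Until
the end of this section, $C$ denotes constants depending only on $a$ and on
$\lambda$ from \eqref{e4}. The Euclidean norm of a finite array is $|\cdot|$.

\begin{lemma}\label{L2}
Let $n\ge32$. There are $n'\le n/4$ unit vectors $e_1,\dots,e_{n'}$, spanning a
Euclidean space $E$, and vectors $\xi,\eta\in\mathbb R^{n'}$ such that
\[
 \|\Gamma\|\le4\beta(n),\quad \sum\xi_ie_i=\sum\eta_ie_i=0,\quad
 |\xi|,|\eta|\le C,\quad (L\xi,\eta)=\Phi(n).
\]
Here $\Gamma$ is the Gram matrix of the $e_i$, and $L$ is its strictly lower
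triangular part.
\end{lemma}

\begin{proof}
Let $b=\lceil\beta(n)/32\rceil$ and $d=\lfloor n/(4b)\rfloor-2$. Then
$b\le\beta(n)$, $d\ge2$ and $d\ge n/(10\beta(n))$. The $d\times d$ matrix with
entries $\frac1\pi\int_{-\pi/2}^{\pi/2}\cos((i-l)t)\,dt$ is nonnegative, has
unit diagonal, and has norm at most $2$. It is the Gram matrix of some unit
vectors $e_1,\dots,e_d$. Its strictly lower triangular part $L_d$ has an entry
equal to $2/\pi$. Evaluating the form of $L_d$ at the complex unit vector
$d^{-1/2}((\sqrt{-1})^{\,l})_{l\le d}$, we also get
\[
 \|L_d\|\ge\frac2\pi\sum_{h<d,\ h\text{ odd}}\Big(1-\frac hd\Big)\frac1h
 \ge\frac{\log d-1}{\pi}.
\]
Since $2/\pi>1/2$, these two bounds give $\|L_d\|-\frac12\ge C^{-1}\log(ed)$.

Choose unit vectors $\xi,\eta\in\mathbb R^d$ with $(L_d\xi,\eta)=\|L_d\|$.
Append two unit vectors $e_{d+1},e_{d+2}$ and two coordinates so that
\[
 \xi_{d+1}e_{d+1}=-\sum_{i\le d}\xi_ie_i,\quad
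 \eta_{d+2}e_{d+2}=-\sum_{i\le d}\eta_ie_i,\quad \eta_{d+1}=\xi_{d+2}=0 .
\]
Now $|\xi|,|\eta|\le\sqrt3$, and the Gram matrix has norm at most $4$. The
numbers $(\xi,\eta)$ and $(L\xi,\eta)=\sum_i\eta_i(e_i,\sum_{l<i}\xi_le_l)$ have
not changed.

Finally, repeat each $e_i$ consecutively $b$ times, with coefficients
$\xi_i/\sqrt b$ and $\eta_i/\sqrt b$. There are $(d+2)b\le n/4$ vectors,
$\|\Gamma\|\le4b$, and
\[
 (L\xi,\eta)=b\|L_d\|+\tfrac{b-1}2(\xi,\eta)\ge b\big(\|L_d\|-\tfrac12\big)
 \ge C^{-1}\Phi(n).
\]
It remains to multiply $\xi$ by a number not exceeding $C$.
\end{proof}

For vectors $z,z'$ define a skew-adjoint operator by
\[ W(z,z')x:=(x,z)z'-(x,z')z. \]
If $z\perp z'$, it generates the rotation from $z$ toward $z'$ with angular
speed $\|z\|\,\|z'\|$.

\begin{lemma}\label{L3}
There is $c_0>0$, depending only on $a$, with the following property. Let
$n,n',E$ be as in Lemma~\ref{L2}, and let $\kappa:=\Phi(n)$. Let $H_0$ be a
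Hilbert space orthogonal to $E$, and let $z,z'\in H_0$ satisfy
\[ z\perp z',\qquad \|z'\|\le\|z\|=\rho,\qquad\kappa\rho^2\le c_0. \]
Let $Z:\mathbb R^2\to H_0$ have the columns $z,z'$. Then there are unit rows
$g_1,\dots,g_{n'}\in E\oplus\operatorname{span}(z,z')$ with the following
properties, where $G^{(i)}$ denotes the product of the first $i$ steps.

a) The operator $G:=G^{(n')}$ maps $H_0$ into itself, and on $H_0$
\[ G=I+W(z,z')+ZRZ^*,\qquad\|R\|\le C/\kappa. \]

b) $\|G^{(i)}x-x\|\le C\rho\|x\|$ for $x\in H_0$ and all $i$.

c) $\sum_i(v+x,g_i)^2\le8\beta(n)\|v\|^2+C\kappa\rho^2\|x\|^2$ for $v\in E$,
$x\in H_0$. The $E$-components of the $g_i$ span $E$.
\end{lemma}

\begin{proof}
Put $\gamma_i:=\kappa^{-1/2}(\xi_i,\eta_i)^T\in\mathbb R^2$. We look for
$p_1,\dots,p_{n'}\in\mathbb R^2$ such that
\be\label{e8}
 p_i=\tau^{-1}(1+\|Zp_i\|^2)\gamma_i
 +\sum_{l<i}\big[(e_i,e_l)+(Zp_i,Zp_l)\big]\gamma_l .
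\ee
Write this as $p=p^0+F(p)$, where $p^0=(\tau^{-1}I+L)\gamma$. By
Lemmas~\ref{L1} and~\ref{L2}, $|\gamma|\le C\kappa^{-1/2}$ and
$|p^0|\le C\kappa^{1/2}$. Since $\|Z\|=\rho$, Cauchy's inequality gives
$|F(p)|\le\tau^{-1}\rho^2|p|^2|\gamma|$. On the ball
$|p-p^0|\le\kappa^{-1/2}$ this is at most
$C\rho^2\kappa^{1/2}\le\kappa^{-1/2}$, if $c_0$ is small. By Brouwer's theorem
\eqref{e8} has a solution in this ball. In particular $|p|\le C\kappa^{1/2}$.

Set $g_i:=(e_i+Zp_i)(1+\|Zp_i\|^2)^{-1/2}$. We claim that
\be\label{e9}
 G^{(i)}x=x-\sum_{l\le i}(\gamma_l,Z^*x)(e_l+Zp_l),\qquad x\in H_0.
\ee
Indeed, if this holds for $i-1$, then \eqref{e8} gives
\[
 \tau\,(G^{(i-1)}x,\,e_i+Zp_i)=(1+\|Zp_i\|^2)(\gamma_i,Z^*x),
\]
and \eqref{e9} follows for $i$.

For $i=n'$ the $E$-component in \eqref{e9} vanishes, by Lemma~\ref{L2}. So
$G=I-Z(\sum p_l\gamma_l^T)Z^*$ on $H_0$. The matrix $\Gamma=I+L+L^T$
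annihilates $\xi$ and $\eta$. Hence
\[
 (L\xi,\xi)=-\tfrac12|\xi|^2,\quad (L\eta,\eta)=-\tfrac12|\eta|^2,\quad
 (L\eta,\xi)=-\kappa-(\xi,\eta).
\]
Using $|p-p^0|\,|\gamma|+|\gamma|^2\le C/\kappa$, we obtain
\[
 \sum p_l\gamma_l^T
 =\frac1\kappa\begin{pmatrix}(L\xi,\xi)&(L\xi,\eta)\\
 (L\eta,\xi)&(L\eta,\eta)\end{pmatrix}+O(\kappa^{-1})
 =\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\kappa^{-1}).
\]
This proves a). The sum in \eqref{e9} has norm at most
$(\|\Gamma\|^{1/2}+\rho|p|)\,|\gamma|\,\rho\|x\|$, and $\|\Gamma\|\le4\kappa$.
This proves b). Statement c) follows from
$(v+x,g_i)^2\le2(v,e_i)^2+2\rho^2|p_i|^2\|x\|^2$.
\end{proof}

\begin{lemma}\label{L4}
Let $P$ be an orthoprojector, $Q=I-P$, let $G$ be a contraction, and let
$W=PWP$ be bounded and skew-adjoint. Assume that
\[
 \|(G-I)P\|\le\mu,\qquad\|P(G-I)\|\le\mu,\qquad\|PGP-e^WP\|\le\nu .
\]
Then for every unit vector $x=Px$ and every integer $s\ge0$
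\[
 \|((I-\tau Q)G)^sx-e^{sW}x\|\le\mu/\tau+s(\nu+\mu^2/\tau).
\]
\end{lemma}

\begin{proof}
Let $x_s=((I-\tau Q)G)^sx$, so that $\|x_s\|\le1$. One has
$\|Qx_{s+1}\|\le(1-\tau)(\mu+\|Qx_s\|)$, whence $\|Qx_s\|\le\mu/\tau$. Also
$Px_{s+1}=PGPx_s+P(G-I)Qx_s$, whence
$\|Px_{s+1}-e^WPx_s\|\le\nu+\mu^2/\tau$. Since $e^W$ is an isometry, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1. Sizes of the groups.}
For $j\ge1$ let $n_j$ be the least $n$ with $\Phi(n)\ge4^j$. Since $\Phi(n)/n$
is nonincreasing and at most $1$,
\[
 4^j\le\Phi(n_j)\le2\cdot4^j,\qquad n_j\ge4^j,\qquad n_{j+1}\ge2n_j .
\]
Let $s_j$ be the least $m$ with $N_m\ge n_j$. The inequality $m<s_j$ means
that $\Phi(N_m)<4^j$. Therefore
\[
 \sum_j4^{-j}\log s_j\le\sum_j4^{-j}\sum_{m<s_j}\frac1m
 \le\frac43\sum_m\frac1{m\Phi(N_m)}<\infty .
\]
Put $K_j:=\lceil\log_2s_j\rceil+2j$. Then
\be\label{e10}
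 K_{j+1}\ge K_j+2,\qquad\sum_j4^{-j}K_{j+1}<\infty .
\ee
Fix a large integer $j_0$. Below $j\ge j_0$ and $k\ge k_0:=K_{j_0}$. The
constants $C$ do not depend on $j_0$.

\medskip
\emph{Step 2. Times.}
Call $t$ a jump if $N_t>N_{t-1}$. By \eqref{e4}, the interval $[x,2\lambda x]$
contains a jump for every large $x$. Let $\bar r_k:=2^j$ if $k=K_j$ for some
$j$, and $\bar r_k:=2$ otherwise.

We define integers $t_k$ and numbers $\rho_k>0$ so that
\be\label{e11} t_k\le\theta_k:=\frac{\pi}{2\rho_k^2}. \ee
Start with $t_{k_0}=1$ and $\rho_{k_0}=2^{-k_0}$. Given $t_k$ and $\rho_k$,
choose a jump $t_{k+1}\in[x,2\lambda x]$, where $x=t_k+\bar r_k\theta_k$, and
put
\[ r_k:=(t_{k+1}-t_k)/\theta_k,\qquad\rho_{k+1}:=\rho_k/r_k . \]
Then $\bar r_k\le r_k\le4\lambda\bar r_k$, and
$t_{k+1}\le(1+r_k)\theta_k\le r_k^2\theta_k=\theta_{k+1}$, as required. By
construction
\be\label{e12}
 (t_{k+1}-t_k)\rho_k\rho_{k+1}=\frac\pi2,\qquad
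 \rho_k\le2^{-k},\qquad s_j\rho_{K_j}\le4^{-j}.
\ee

\medskip
\emph{Step 3. Rows.}
Let $H_0$ have an orthonormal basis $q_k$, $k\ge k_0$. Let $Q_k$ be the
orthoprojector onto the span of the $q_l$ with $l<k$, and let $P_k=I-Q_k$ on
$H_0$. There are three kinds of rows.

First, the row with number $N_{t_{k+1}}$ is $q_k$. It is used for the first
time in sweep $t_{k+1}$. If $k\ge K_j$, then $t_{k+1}>\theta_k>s_j$, so
\be\label{e13}
 \text{the number of the row $q_k$ exceeds $n_j$ whenever } k\ge K_j .
\ee

Second, for each $j$ there is a group of rows. Write $K=K_j$, $K'=K_{j+1}$, and
define vectors $z_k$, depending on $j$, by
\begin{gather*}
 z_k=0\quad(k>K'),\qquad z_k=\rho_kq_k\quad(k=K'-1,\ K'),\\
 z_k=(\rho_k^2-\rho_{k+2}^2)^{1/2}q_k-z_{k+2}\quad(K\le k\le K'-2).
\end{gather*}
For $K\le k\le K'$ one has $\|z_k\|=\rho_k$ and $z_k\perp z_{k+1}$. Apply
Lemma~\ref{L3} with $n=n_j$, $z=z_K$, $z'=z_{K+1}$, and a new space $E=E_j$.
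This is allowed for large $j_0$, since $\Phi(n_j)\rho_K^2\le2\cdot4^{-j}$.
Denote the resulting operators $G|_{H_0}$ and $Z$ by $G_j$ and $Z_j$.

Give the rows of this group, in their order, unused numbers from the interval
$(n_j/2,n_j]$. These intervals are disjoint. There is enough room: by
\eqref{e13} at most $K_j$ numbers in the interval are taken, and by
\eqref{e10} one has $K_j\le4^{j-1}\le n_j/4$ if $j_0$ is large.

Third, each number which is still unused gets a new unit vector, orthogonal to
everything else. Let $H$ be the orthogonal sum of $H_0$, the spaces $E_j$, and
the closed span of these vectors. Rows of the third kind never affect an error
which starts in $H_0$.

\medskip
\emph{Step 4. The operator.}
Take any orthonormal basis $(h_i)$ of $H$, and let $Au:=\sum(u,g_i)h_i$ on the
set of all $u$ for which the series converges. This is the adjoint of the
operator $h_i\mapsto g_i$ defined on the linear span of the $h_i$, so it is
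closed. Each $q_k$, each vector of $E_j$, and each row of the third kind is
orthogonal to all but finitely many rows. Hence $A$ is densely defined, the
span of the $h_i$ is a core for $A^*$, and $A^*h_i=g_i$. The rows span a dense
subspace, so $A$ is injective.

The rows of the first and third kinds are orthonormal. Group $j$ has a row
among the first $N$ only if $n_j<2N$, and then $\beta(n_j)\le2\beta(N)$. By
Lemma~\ref{L3}\,c),
\[
 \sum_{i\le N}(u,g_i)^2\le\Big(1+16\beta(N)+C\sum_j4^{-j}\Big)\|u\|^2 .
\]
Thus the system is of type $\beta$, and $A$ is bounded if $\beta\equiv1$. Take
$y:=-q_{k_0}$ and $u_1=0$. The initial error is $w_1=q_{k_0}$.

\medskip
\emph{Step 5. A model of the process.}
For $t_k\le m<t_{k+1}$ and $K_j\le k<K_{j+1}$ define a contraction of $H_0$ by
\[ \widehat T_m:=(I-\tau Q_k)\,G,\qquad G:=G_jG_{j-1}\cdots G_{j_0}. \]
We shall apply Lemma~\ref{L4} with $P=P_k$ and $W=W(z_k,z_{k+1})$, where the
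vectors $z_k$ are those of group $j$.

One has $P_{l+1}z_l=-z_{l+2}$, $P_{l+1}z_{l+1}=z_{l+1}$, and
$W(-z_{l+2},z_{l+1})=W(z_{l+1},z_{l+2})$. By induction, for every $l\ge K_j$ the
columns of $P_lZ_j$ are $z_l,z_{l+1}$, up to order and signs, and
\[ P_lW(z_{K_j},z_{K_j+1})P_l=W(z_l,z_{l+1}). \]
In particular $\|PZ_j\|\le\rho_k$, and Lemma~\ref{L3}\,a) gives
\[ \|P(G_j-I)P-W\|\le C4^{-j}\rho_k^2 . \]
Apply the same observation to the earlier groups. For $i\le j-2$ one gets
$PZ_i=0$. The operator $PZ_{j-1}$ has at most one nonzero column, of norm at
most $\rho_k$. So the term $W(\cdot,\cdot)$ of group $j-1$ is compressed to
zero, and
\[ \|P(G_{j-1}-I)P\|\le C4^{-j}\rho_k^2 . \]
(If $j=j_0$, all terms with the index $j-1$ are absent.)

Since the $G_i$ are contractions, each of the norms $\|(G-I)P\|$ and
$\|P(G-I)\|$ is at most
\[
 C\sum_{i\le j}\|Z_i\|\,\|PZ_i\|\le C(\rho_{K_j}+\rho_{K_{j-1}})\rho_k
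 \le C4^{-j}\rho_k .
\]
Next, $GP=G_jG_{j-1}P$, and the cross term $P(G_j-I)(G_{j-1}-I)P$ has norm at
most $C(4^{-j}\rho_k)^2$. Also $\|e^W-I-W\|\le\rho_k^4\le4^{-j}\rho_k^2$. Thus
Lemma~\ref{L4} applies with $\mu=C4^{-j}\rho_k$ and $\nu=C4^{-j}\rho_k^2$.

Take $s=t_{k+1}-t_k=\pi r_k/(2\rho_k^2)$. By \eqref{e12}, $e^{sW}$ is a quarter
turn, which maps $z_k/\rho_k$ to $z_{k+1}/\rho_{k+1}$. Hence
\be\label{e14}
 \Big\|\widehat T_{t_{k+1}-1}\cdots\widehat T_{t_k}\frac{z_k}{\rho_k}
 -\frac{z_{k+1}}{\rho_{k+1}}\Big\|\le C4^{-j}r_k .
\ee
At the two ends of the range $K=K_j\le k\le K'=K_{j+1}$ one has
\[
 \|q_K-z_K/\rho_K\|\le2\rho_{K+2}/\rho_K\le2^{-j},\qquad
 z_{K'}/\rho_{K'}=q_{K'} .
\]
Add the errors \eqref{e14}, using $r_K\le C2^j$ and $r_k\le C$ for $K<k<K'$.
It follows that the model sweeps with $t_K\le m<t_{K'}$ carry $q_K$ to a vector
at distance at most
\be\label{e15} C(2^{-j}+4^{-j}K_{j+1}) \ee
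from $q_{K'}$.

\medskip
\emph{Step 6. Comparison with the model.}
Let $T_m$ be the contraction which the actual $m$-th sweep applies to the
error, $t_k\le m<t_{k+1}$. A row $q_l$ is orthogonal to all rows of group $i$
if $l<K_i$. Otherwise it comes after all of them, by \eqref{e13}. Steps with
orthogonal rows commute, so all steps of the first kind can be moved to the
end of the sweep. Thus on $H_0$
\[
 T_m=(I-\tau Q_k)\cdots G_{j_0+1,m}\,G_{j_0,m},
\]
where $G_{i,m}$ is the product of those steps of group $i$ whose numbers do not
exceed $N_m$. Only finitely many factors differ from $I$.

In $\widehat T_m$ the factor $G_{i,m}$ is replaced by $G_i$ if $m\ge t_{K_i}$,
and by $I$ otherwise. Let $\Delta_{i,m}$ be the norm on $H_0$ of the difference
between the two factors. All factors are contractions, and those of the model
preserve $H_0$. Hence $\|T_m|_{H_0}-\widehat T_m\|\le\sum_i\Delta_{i,m}$.

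If $m<s_i$, then $\Delta_{i,m}\le C\rho_{K_i}$ by Lemma~\ref{L3}\,b). If
$m\ge s_i$, the whole group is present. Then $\Delta_{i,m}=0$ for
$m\ge t_{K_i}$, and for $m<t_{K_i}$
\[
 \Delta_{i,m}=\|G_i-I\|\le\rho_{K_i}\rho_{K_i+1}+C4^{-i}\rho_{K_i}^2
 \le C2^{-i}\rho_{K_i}^2 .
\]
By \eqref{e11} and \eqref{e12}, $\sum_m\Delta_{i,m}\le C2^{-i}$. Combining this
with \eqref{e15}, we get for every $j$
\[
 \|w_{t_{K_j}}-q_{K_j}\|\le C\sum_{i\ge j_0}(2^{-i}+4^{-i}K_{i+1}).
\]
By \eqref{e10} the right-hand side is less than $\ve$ if $j_0$ is large. Since
$\|w_m\|$ is nonincreasing, $\|w_m\|\ge1-\ve$ for all $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Part a) is contained in Theorems \ref{T1} and \ref{T2}. Sufficiency in b)
follows from Theorem~\ref{T1}, because $\Phi$ is nondecreasing.

Suppose that the series in \eqref{e5} converges. The sum of its terms with
numbers between $\sqrt m$ and $m$ tends to zero. Hence
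$\Phi(N_m)/\log m\to\infty$, and so $N_m/\log m\to\infty$. Put
$N'_m=\lceil N_m/2\rceil+\lfloor\log_2m\rfloor$ for large $m$, and $N'_m=1$ for
the remaining $m$. This is a regular schedule with $N'_m\le N_m$, and
$\Phi(N'_m)\ge\Phi(N_m)/2$ for large $m$. Theorem~\ref{T2} applies to it.
\end{proof}

\section{Stable solution of (1)}

Let $a>0$, and let $f$ be known only through $f_\delta$, with
$\|f_\delta-f\|\le\delta$. Denote by $u_m^\delta$ the iterates computed from
$f_\delta$ and the same $u_1$. Since $\|g\|/(a+\|g\|^2)\le1/(2\sqrt a)$, step
$i$ increases the distance between the two processes by at most
$|(f_\delta-f,h_i)|/(2\sqrt a)$. Therefore
\[
 \|u_m^\delta-y\|\le\|u_m-y\|+\frac{\delta\,m\sqrt{N_m}}{2\sqrt a}.
\]
Choose $m=m(\delta)\to\infty$ so that $\delta m\sqrt{N_m}\to0$ as $\delta\to0$.
Under the assumptions of Theorem~\ref{T1} one gets
$u^\delta_{m(\delta)}\to y$. For the equation of Theorem~\ref{T2} no stopping
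rule has this property, even if $f_\delta=f$.

\section{Symmetric sweeps}

The rotation in Lemma~\ref{L3} is possible because a sweep has a direction.
Suppose instead that the $m$-th sweep uses the rows $1,\dots,N_m,N_m,\dots,1$.
Then the process converges for every schedule and every solvable equation.
This follows from the theorem of Ando, Miyamoto and Ozawa \cite{AMO} that the
products of a decreasing sequence of positive contractions converge strongly.

It can also be read off from the proof of Theorem~\ref{T1}. Let $T_m$ be the
operator of the forward sweep, and let $R_m:=I-T_m^*T_m$. Then
$w_{m+1}=(I-R_m)w_m$ and $0\le R_l\le R_m\le I$ for $l\le m$. The numbers
$\hat\sigma_m:=(R_mw_m,w_m)^{1/2}\ge\sigma_m$ are square summable, so $w_m\to0$
weakly as before. Inequality \eqref{e7} is replaced by
$|(R_lw_l,w_m)|\le\hat\sigma_l\hat\sigma_m$, and the series in \eqref{e5} by
$\sum1/m$.

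\section{Schedules with long pauses}

Let $M_k=2^{3^k}$, $k\ge0$. Put $N_1=1$ and $N_m=9^k$ for $M_k\le m<M_{k+1}$.
Then $\sum1/(mN_m)<\infty$. We show that the process nevertheless converges
for every solvable equation. Thus \eqref{e4} cannot be omitted in
Theorem~\ref{T2}.

We use the notation of the proof of Theorem~\ref{T1}, with $\Phi(N)=N$ and
$\|w_1\|=1$. Write $M=M_k$, $N=9^k$, and let $T$ be the operator of a sweep
through $N$ rows. Since $\sum\sigma_m^2\le1$, there are positive integers
$h\le MN^4$ and $s\le M^2N^{10}$ such that
\[ \sigma_{M+h}\le M^{-1/2}N^{-2},\qquad\sigma_{M+s}\le M^{-1}N^{-5}. \]
For large $k$ one has $M+h+s<M^3=M_{k+1}$.

Put $z=w_M-w_{M+h}$ and let $k\to\infty$. By \eqref{e7},
$|(w_1-w_M,w_{M+h})|\le C/N$. Since $w_m\to0$ weakly, this gives
$(w_M,w_{M+h})\to0$, so $\|z\|^2\to2\ell^2$. On the other hand, by \eqref{e6},
\[
 \|T^sz\|\le h\|w_{M+s}-w_{M+s+1}\|\le h\sqrt N\sigma_{M+s}\le N^{-1/2}.
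\]
The nonnegative quadratic form $\|x\|^2-\|T^sx\|^2$ tends to zero at $x=w_M$
and at $x=w_{M+h}$, because $\|w_m\|\to\ell$. Hence it tends to zero at $x=z$.
Therefore $\|z\|\to0$ and $\ell=0$.

\end{document}
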